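# Interior roughness and single-time observability for stochastic fourth order Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clamped stochastic fourth order Schrödinger equation on an interval, with deterministic initial data, an adapted potential bounded in $W^{5,\infty}$, and a deterministic noise coefficient $b(x)\in W^{5,\infty}$. For regular compatible data, we compute the spatial quadratic variation of $y_{xxxx}$. It is uniform in $x$ and is given by the past boundary traces of the solution. If $b'$ or $b''$ is nonzero at an endpoint, then at each positive time every nonzero $L^2$ solution almost surely belongs to $H^{9/2}$ on no subinterval. Both the exponent and the condition on $b$ are sharp. Under the same condition we prove an $L^2$ observability inequality from one instant, one arbitrary open set and one arbitrary event of positive probability.

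## 1. Introduction

The equation
$$iy_t+y_{xxxx}=0$$
is the basic model of fourth order dispersion in optics and plasma physics. With clamped ends it generates a unitary group. Hence smooth compactly supported data give smooth solutions, and the state at one time on a subinterval does not determine the initial state.

The aim of this paper is to show that multiplicative noise can reverse both facts. Gao [10] proved that the stochastic equation is well posed in $H^s$ for $0\le s\le4$. He also proved, by Carleman estimates, that it is observable from the traces $y_{xx}(0,\cdot)$ and $y_{xxx}(0,\cdot)$. We ask what happens beyond $s=4$: *do smooth data and coefficients give solutions that are smooth, at least away from the boundary?* In general they do not, and the interior roughness measures precisely a combination of these traces. A single snapshot therefore carries information about the whole past of the solution at the boundary.

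For stochastic parabolic equations, the loss of regularity caused by noise that is incompatible with the boundary conditions is well known [8, 12, 11, 7]. There it is confined to the boundary. For deterministic dispersive equations, rough profiles arise from discontinuous or incompatible data in the Talbot effect [3, 4]. Here the data may be smooth and compactly supported. The observability estimates for stochastic Schrödinger equations in [10, 15], like the deterministic ones in [20, 21], use a time interval. The free Schrödinger equation on $\mathbb R^n$ is observable at two instants from exteriors of balls [19], and uniqueness from one instant is known for stochastic heat equations [16]. The closest result in spirit is that of Liao and Lü [13], where noise restores unique continuation for waves across characteristic surfaces. We know of no earlier observability inequality for a Schrödinger equation from a subinterval at one instant.

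The following notation and hypotheses are in force.

**(H1)** $T>0$, $I=(0,1)$, $Q=I\times(0,T)$, and $I_0\subset I$ is open and nonempty.

**(H2)** $w$ is a real Brownian motion on $(\Omega,\mathcal F,P)$, and $\{\mathcal F_t\}$ is its augmented natural filtration.

**(H3)** $H=L^2(I;\mathbb C)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator $\Lambda=\partial_x^4$ has domain $H^4(I)\cap H_0^2(I)$. We put $U(t)=e^{it\Lambda}$ and $\mathcal D_s=D(\Lambda^{s/4})$, and $\mathcal D_{-4}$ is the dual of $\mathcal D_4$. Every $\mathcal D_s$ contains $C_c^\infty(I)$.

**(H4)** $a$ is progressively measurable and bounded in $W^{5,\infty}(I)$, uniformly in $(t,\omega)$. The function $b\in W^{5,\infty}(I)$ is deterministic and independent of time. Both may be complex. Initial data are deterministic.

**(H5)** $C$ and $c$ are positive constants that may vary between occurrences. They never depend on the small parameter $h$ or the sequence index $n$.

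### 1.1 Roughness for the forward equation and its applications

Consider
$$
\begin{cases}
i\,dy+y_{xxxx}\,dt=ay\,dt+by\,dw&\text{in }Q,\\
y=y_x=0&\text{on }\{0,1\}\times(0,T),\\
y(0)=y_0&\text{in }I.
\end{cases}\tag{1.1}
$$
The relevant condition on the noise is

**(B)** at least one of $b'(0),\ b''(0),\ b'(1),\ b''(1)$ is nonzero.

For $y_0\in\mathcal D_4$, define the boundary signals
$$\gamma_j(t)=4b'(j)\,y_{xxx}(j,t)+6b''(j)\,y_{xx}(j,t),\qquad j=0,1,$$
and let $q$ solve the scalar equation
$$
dq=\Big[q\int_I(2\operatorname{Im}a+|b|^2)\,dx+4|\gamma_0|^2+4|\gamma_1|^2\Big]dt+2q\Big(\int_I\operatorname{Im}b\,dx\Big)dw,\qquad q(0)=0.\tag{1.2}
$$

**Theorem 1.1.** *Let $y_0\in\mathcal D_{9/2}$ and $t\in(0,T]$. Almost surely $y(t)\in H^s(I)$ for all $s<9/2$. For every compact interval $I_1\subset I$,*
$$
\lim_{h\downarrow0}\frac1h\int_{I_1}|y_{xxxx}(x+h,t)-y_{xxxx}(x,t)|^2dx=|I_1|\,q(t)\quad\text{in }L^2(\Omega).\tag{1.3}
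$$
*If (B) holds and $y_0\ne0$, then $q(t)>0$ almost surely.*

**Remark 1.1.** For the conservative equation with $b=x$ and $a=-ix^2/2$,
$$q(t)=64\int_0^t\big(|y_{xxx}(0,s)|^2+|y_{xxx}(1,s)|^2\big)ds.$$
This boundary observation can thus be read off from $y(\cdot,t)$ on any subinterval.

Next we allow all initial data.

**Theorem 1.2.** *Let $t\in(0,T]$.*

*i) If (B) holds and $y_0\in H\setminus\{0\}$, then almost surely there is no nonempty open interval on which $y(\cdot,t)$ belongs to $H^{9/2}$.*

*ii) If (B) fails and $y_0\in\mathcal D_5$, then almost surely $y(t)\in H^s(I)$ for all $s<5$.*

Part i) is a unique continuation property. Under (B), if with positive probability $y(\cdot,T)$ vanishes on $I_0$, or is merely of class $C^5$ there, then $y_0=0$. It leads to the following observability inequality.

**Theorem 1.3.** *Assume (B). For each $p\in(0,1)$ there is $c=c(a,b,T,I_0,p)>0$ such that*
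$$P\big(\|y(T)\|_{L^2(I_0)}\le c\|y_0\|\big)\le p\qquad\text{for all }y_0\in H\setminus\{0\}.\tag{1.4}$$
*Consequently, for each $\Omega_0\in\mathcal F_T$ with $P(\Omega_0)>0$,*
$$\|y_0\|^2\le C\,E\Big[1_{\Omega_0}\int_{I_0}|y(x,T)|^2dx\Big]\qquad\text{for all }y_0\in H,\tag{1.5}$$
*where $C=C(a,b,T,I_0,P(\Omega_0))$.*

**Remark 1.2.** If $a=0$ and $b$ is constant, then $y(T)$ is a random scalar multiple of $U(T)y_0$. So (1.5) fails whenever $I_0$ is not dense in $I$.

**Remark 1.3.** Hypothesis (H4) is stronger than that of [10], where both coefficients are adapted and bounded in $W^{4,\infty}$. The null sets above may depend on $y_0$ and $t$, and the constants in Theorem 1.3 are not explicit. We do not decide whether Theorem 1.3 holds for every nonconstant $b$.

### 1.2 An application to the backward equation

The dual system of (1.1) is
$$
\begin{cases}
i\,dz+z_{xxxx}\,dt=(\bar az-i\bar bZ)\,dt+Z\,dw&\text{in }Q,\\
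z=z_x=0&\text{on }\{0,1\}\times(0,T),\\
z(T)=z_T&\text{in }I.
\end{cases}\tag{1.6}
$$

**Corollary 1.1.** *Assume (B), and let $\Omega_0\in\mathcal F_T$ have positive probability. For every $z_0\in H$ there is $z_T\in L^2(\Omega,\mathcal F_T,P;H)$, vanishing outside $I_0\times\Omega_0$, such that $z(0)=z_0$ and $E\|z_T\|^2\le C\|z_0\|^2$.*

Section 2 collects well-posedness and spectral estimates. Section 3 proves an asymptotic identity for quadratic functionals of the solution. Sections 4 and 5 prove Theorems 1.1 and 1.2. Section 6 proves Theorem 1.3 and Corollary 1.1.

## 2. Well-posedness and spectral estimates

### 2.1 Well-posedness

By interpolation [14, Chapter 1], $\mathcal D_1=H_0^1(I)$, $\mathcal D_{1/2}=H_{00}^{1/2}(I)$, and $\mathcal D_s\subset H^s(I)$ for $0\le s\le5$. In particular, compactly supported $H^{9/2}$ functions lie in $\mathcal D_{9/2}$.

Multiplication by a $W^{5,\infty}$ function is bounded on $H$ and $\mathcal D_4$, hence also on $\mathcal D_{-4}$. The standard theory [5] gives a unique mild solution of (1.1), continuous in $\mathcal D_s$ when $y_0\in\mathcal D_s$, with
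$$E\sup_{t\le T}\|y(t)\|_{\mathcal D_s}^p\le C_p\|y_0\|_{\mathcal D_s}^p,\qquad s\in\{-4,0,4\},\quad 2\le p<\infty.\tag{2.1}$$
We also use mild solutions in $H$ of
$$d\xi=i\Lambda\xi\,dt-i(a\xi+F)\,dt-i(b\xi+G)\,dw.\tag{2.2}$$
They satisfy
$$E\sup_t\|\xi\|^p\le C_p\Big(\|\xi(0)\|^p+E\int_0^T(\|F\|^p+\|G\|^p)dt\Big).$$
Itô's formula is applied to them through the $H$-valued Itô process $U(-t)\xi(t)$.

### 2.2 The clamped eigenfunctions

The eigenvalues of $\Lambda$ are simple. They are $\lambda_k=\mu_k^4$, $k\ge1$, where $\cos\mu_k\cosh\mu_k=1$ and $\mu_k=(k+\frac12)\pi+O(e^{-k})$. The normalized eigenfunctions are the classical beam modes
$$\varphi_k=\sigma_k\sin\mu_kx-\cos\mu_kx+\tfrac{1+\sigma_k}2e^{-\mu_kx}+\tfrac{1-\sigma_k}2e^{\mu_kx},\qquad\sigma_k=1+O(e^{-\mu_k}).\tag{2.3}$$
They satisfy $\varphi_k(1-x)=(-1)^{k+1}\varphi_k(x)$.

For an operator $A$ put $A_{jk}=\langle A\varphi_k,\varphi_j\rangle$. Terms with a nonpositive eigenfunction index are zero. We identify functions with multiplication operators and write
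$$\hat f_r=\int_If\cos(r\pi x)\,dx\quad(r\in\mathbb Z),\qquad K_fu=4f'u'''+6f''u''+4f'''u'+f''''u.$$
Thus $\Lambda(fu)=f\Lambda u+K_fu$ for $u\in\mathcal D_4$.

**Lemma 2.1.** *If $\|f\|_{W^{5,\infty}}\le1$, then*
$$|f_{jk}|\le C(1+|j-k|)^{-2},\qquad|f_{k+r,k}-\hat f_r|\le C_r/k.$$

*Proof.* For $j>k$ we have $(\lambda_j-\lambda_k)f_{jk}=\langle K_f\varphi_k,\varphi_j\rangle$. By (2.3), $\mu_k^{-m}\varphi_k^{(m)}\varphi_j$ is a sum of sixteen multiples of exponentials $e^{\zeta x}$. Each term is uniformly bounded on $I$ and has $|\zeta|\ge\mu_j-\mu_k$. One integration by parts gives $|\langle K_f\varphi_k,\varphi_j\rangle|\le Ck^3/(j-k)$. Since $\lambda_j-\lambda_k\ge c(j-k)j^3$ and $f_{jk}=f_{kj}$, the first bound follows.

The second follows by integrating $f$ against
$$\varphi_k\varphi_{k+r}=\cos(r\pi x)-\sin((2k+r+1)\pi x)+O_r\big(e^{-ckx}+e^{-ck(1-x)}\big).\qquad\square$$

We shall use Ingham's direct inequality [6]: if every unit interval contains at most $N$ of the real numbers $\omega_k$, then
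$$\int_{-T}^T\Big|\sum_kc_ke^{i\omega_kt}\Big|^2dt\le C(N,T)\sum_k|c_k|^2.\tag{2.4}$$

### 2.3 The equation for the high frequencies

For $0<h<1/2$, put $\varepsilon_h=h^{1/2}\log(1/h)$ and define
$$M_h\varphi_k=m_k\varphi_k,\qquad m_k=\frac{h^{1/2}\mu_k}{1+h\mu_k},\qquad p_k=\frac{2m_k}{\mu_k},\qquad e_j=\sum_k(-1)^{(k+1)j}p_k\varphi_k\quad(j=0,1).$$
The sequence $p_k$ decreases, $p_k^2\le4h$, and $\|e_j\|^2=\sum p_k^2\to4/\pi$ as $h\to0$. By (2.4),
$$\int_{-T}^T|\langle U(t)u,e_j\rangle|^2dt\le Ch\|u\|^2.\tag{2.5}$$
Since $m_k^2\le\mu_k$ and $m_k\to0$ for each $k$,
$$M_h\Lambda u\to0\quad\text{in }H\qquad\text{for every }u\in\mathcal D_{9/2}.\tag{2.6}$$

**Lemma 2.2.** *If $\|f\|_{W^{5,\infty}}\le1$ and $u\in\mathcal D_4$, then*
$$\Big\|M_h\Lambda(fu)-fM_h\Lambda u-\sum_{j=0}^1(K_fu)(j)\,e_j\Big\|\le C\varepsilon_h\|\Lambda u\|.$$

*Proof.* Put $v=K_fu$, so that $\|v\|_{H^1}\le C\|\Lambda u\|$. The vector to be estimated is
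$$[M_h,f]\Lambda u+\Big(M_hv-\sum_jv(j)e_j\Big).$$
We have $|m_j-m_k|\le C\min(h^{1/2}|j-k|,h^{-1/2})$. Lemma 2.1 and Schur's test give $\|[M_h,f]\|\le C\varepsilon_h$.

Write $v=v(0)(1-x)+v(1)x+v_0$ with $v_0\in H_0^1$. Then $\|M_hv_0\|\le Ch^{1/2}\|v\|_{H^1}$. Also
$$\langle1-x,\varphi_k\rangle=\lambda_k^{-1}\big(-\varphi_k'''(0)+\varphi_k''(1)-\varphi_k''(0)\big)=2/\mu_k+O(k^{-2}).$$
Hence $\|M_h(1-x)-e_0\|\le Ch^{1/2}$. By reflection, $\|M_hx-e_1\|\le Ch^{1/2}$. $\square$

Let $y_0\in\mathcal D_4$ and $Y=\sup_t\|\Lambda y(t)\|$. By (2.1), $Y$ has all moments. Lemma 2.2 shows that $\xi_h=M_h\Lambda y$ solves (2.2) with
$$F=\sum_j\alpha_je_j+O(\varepsilon_hY),\qquad G=\sum_j\gamma_je_j+O(\varepsilon_hY),\tag{2.7}$$
where $\alpha_j=(K_ay)(j)$ and the errors are measured in $H$. Here $|\alpha_j|+|\gamma_j|\le CY$, and the $\gamma_j$ have continuous paths. In particular,
$$E\sup_t\|\xi_h\|^p\le C_p\big(\|\xi_h(0)\|^p+\|\Lambda y_0\|^p\big).\tag{2.8}$$

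## 3. An asymptotic identity for quadratic functionals

For $\nu\in\{0,1\}$, a bounded operator $A$ and functions $f,g$, put
$$\theta_\nu(A)=\sum_k(-1)^{(k+1)\nu}p_k^2A_{kk},\qquad(g,f)_\nu=\sum_{r\in\mathbb Z}(-1)^{r\nu}\hat g_r\hat f_r.$$
Then $|\theta_\nu(A)|\le C\|A\|$, $(g,f)_0=\int_Igf\,dx$ and $(1,f)_\nu=\hat f_0$.

Set $\Gamma_0=|\gamma_0|^2+|\gamma_1|^2$ and $\Gamma_1=2\operatorname{Re}(\gamma_0\bar\gamma_1)$. Let $\kappa_\nu$ solve
$$d\kappa_\nu=\big[(2\operatorname{Im}\hat a_0+(\bar b,b)_\nu)\kappa_\nu+\Gamma_\nu\big]dt+2(\operatorname{Im}\hat b_0)\kappa_\nu\,dw,\qquad\kappa_\nu(0)=0.\tag{3.1}$$
These processes have all moments, and $q=4\kappa_0$.

**Theorem 3.1.** *Let $y_0\in\mathcal D_4$, and let $h\to0$ along a sequence for which $\|M_h\Lambda y_0\|\to0$. Then*
$$\langle A\xi_h(t),\xi_h(t)\rangle=\kappa_0(t)\theta_0(A)+\kappa_1(t)\theta_1(A)+o(1)\quad\text{in }L^2(\Omega),$$
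*uniformly over $t\in[0,T]$ and all deterministic operators $A$ with $\|A\|\le1$.*

Fix such $t$ and $A$, and put $A_s=U(s-t)AU(t-s)$. We first prove an averaging lemma.

**Lemma 3.1.** *There is a deterministic function $\varrho_h\ge0$, depending on $A$ and $t$, such that for all $f,g\in W^{5,\infty}$,*
$$|\theta_\nu(gA_sf)-(g,f)_\nu\theta_\nu(A)|\le\varrho_h(s)\|f\|_{W^{5,\infty}}\|g\|_{W^{5,\infty}}.$$
*Moreover, $\|\varrho_h\|_{L^2(0,t)}\to0$ uniformly in $A$ and $t$.*

*Proof.* Normalize $f$ and $g$, and expand
$$\theta_\nu(gA_sf)=\sum_{r,r'}\sum_k(-1)^{(k+1)\nu}p_k^2\,g_{k,k+r}A_{k+r,k+r'}f_{k+r',k}\,e^{i(\lambda_{k+r'}-\lambda_{k+r})(t-s)}.$$
By Lemma 2.1, the terms with $\max(|r|,|r'|)>R$ contribute $O(1/R)$. The same holds for the terms of $(g,f)_\nu$ with $|r|>R$.

In the remaining terms, replace the entries of $g$ and $f$ by $\hat g_r$ and $\hat f_{r'}$. The error is at most $C_R\sum_k p_k^2/k\le C_Rh\log(1/h)$. The coefficient of $\hat g_r\hat f_{r'}$ is then
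$$S_{rr'}(s)=\sum_k(-1)^{(k+1)\nu}p_k^2A_{k+r,k+r'}e^{i(\lambda_{k+r'}-\lambda_{k+r})(t-s)}.$$
Monotonicity of $p_k$ gives $S_{rr}=(-1)^{r\nu}\theta_\nu(A)+O_R(h)$. If $r\ne r'$, the gaps between consecutive frequencies tend to infinity. Then (2.4) gives
$$\|S_{rr'}\|_{L^2(0,t)}^2\le C_R\sum_kp_k^4\le C_Rh.$$
None of these bounds involves $f$ or $g$. It remains to let $R=R(h)\to\infty$ slowly enough. $\square$

*Proof of Theorem 3.1.* Write $\xi=\xi_h$. Every $o(1)$ below is uniform in $t$ and $A$. The random potential is handled by the expansion
$$a=\sum_{r\in\mathbb Z}\hat a_r\cos(r\pi x),\qquad|\hat a_r(t,\omega)|\le C(1+r^2)^{-1}.\tag{3.2}$$

**Step 1.** We show that linear functionals of $\xi$ are small. Let
$$\delta(t)=\sup_{\|u\|\le1}E|\langle\xi(t),u\rangle|^2,$$
where $u$ is deterministic. By (3.2) and Minkowski's inequality, $E|\langle a\xi(s),u\rangle|^2\le C\delta(s)$ for $\|u\|\le1$. The same bound holds with $b$ in place of $a$. Duhamel's formula, the Itô isometry, (2.5) and (2.7) give
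$$\delta(t)\le C\big(\|\xi(0)\|^2+\varepsilon_h^2EY^2\big)+C\int_0^t\delta(s)ds.$$
Thus $\sup_t\delta(t)\to0$. By (2.8) and interpolation, $\langle\xi(t),u\rangle\to0$ in every $L^p(\Omega)$ with $p<\infty$, uniformly in $t$ and in bounded deterministic $u$.

**Step 2.** Apply Itô's formula to $\langle A_s\xi(s),\xi(s)\rangle$ and insert (2.7). The errors in (2.7) contribute $o(1)$. Each remaining term that is linear in $\xi$ or $\bar\xi$ is a scalar bounded by $CY$, times the pairing of $\xi$ with a bounded deterministic vector. These terms are $o(1)$ by Step 1. Hence
$$
\langle A\xi(t),\xi(t)\rangle=\int_0^t\langle B_s\xi,\xi\rangle ds+\int_0^t\langle B'_s\xi,\xi\rangle dw+\sum_{j,l=0}^1\int_0^t\gamma_j\bar\gamma_l\langle A_se_j,e_l\rangle ds+o(1),\tag{3.3}
$$
where
$$B_s=i\bar aA_s-iA_sa+\bar bA_sb,\qquad B'_s=i\bar bA_s-iA_sb.$$

In the eigenfunction expansion of $\langle A_se_j,e_l\rangle$, the diagonal part is $\theta_{|j-l|}(A)$. The rest is bounded, and its integral over any time interval has modulus at most
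$$Ch\sum_{k\ne m}|\lambda_k-\lambda_m|^{-1}\le Ch.$$
Split $[0,t]$ into $N$ equal intervals. The integral of this rest against $\gamma_j\bar\gamma_l$ is then at most $C(NhY^2+\mathrm{osc}_N)$, where $\mathrm{osc}_N$ is the modulus of continuity of $\gamma_j\bar\gamma_l$ at scale $T/N$. By dominated convergence, $\mathrm{osc}_N\to0$ in $L^2(\Omega)$. So the last sum in (3.3) equals
$$\sum_\nu\theta_\nu(A)\int_0^t\Gamma_\nu\,ds+o(1).$$

**Step 3.** Put
$$\mathcal E_t(A)=\langle A\xi(t),\xi(t)\rangle-\sum_\nu\kappa_\nu(t)\theta_\nu(A),\qquad\Delta(t)=\sup_{\|A\|\le1}E|\mathcal E_t(A)|^2.$$
The function $\Delta$ is bounded and lower semicontinuous. By Lemma 3.1, up to errors $O(\varrho_h(s))$,
$$\theta_\nu(B_s)=\big(2\operatorname{Im}\hat a_0+(\bar b,b)_\nu\big)\theta_\nu(A),\qquad\theta_\nu(B_s')=2(\operatorname{Im}\hat b_0)\theta_\nu(A).$$
Comparing (3.3) with (3.1), we obtain
$$\mathcal E_t(A)=\int_0^t\mathcal E_s(B_s)\,ds+\int_0^t\mathcal E_s(B_s')\,dw+o(1).$$
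The operator $B'_s$ is deterministic. By (3.2), $B_s$ is a series of uniformly bounded deterministic operators whose random coefficients have summable deterministic bounds. Both integrands therefore have second moment at most $C\Delta(s)$. Thus $\Delta(t)\le o(1)+C\int_0^t\Delta(s)ds$, and Gronwall's inequality completes the proof. $\square$

## 4. Proof of Theorem 1.1

### 4.1 Regularity and quadratic variation

By (2.6) and (2.8), $E\|\xi_h(t)\|^2\le C$. On the other hand,
$$\|\xi_h(t)\|^2\ge\frac h4\sum_{\mu_k\le1/h}\mu_k^{10}|\langle y(t),\varphi_k\rangle|^2.\tag{4.1}$$
Summation over dyadic blocks gives $E\|y(t)\|_{\mathcal D_s}^2<\infty$ for every $s<9/2$.

For small $h$, define $D_hu=h^{-1/2}(u(\cdot+h)-u)|_{I_1}$. We have the two bounds
$$\|D_hu\|\le Ch^{1/2}\|\Lambda^{1/4}u\|,\qquad\|D_hu\|\le2h^{-1/2}\|u\|.$$
Use the first on the modes with $h\mu_k\le1$ and the second on the others. This gives $\|D_hu\|\le C\|M_hu\|$. Therefore
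$$A=(D_hM_h^{-1})^*D_hM_h^{-1}$$
is bounded uniformly in $h$, and the quantity under the limit in (1.3) is $\langle A\xi_h(t),\xi_h(t)\rangle$.

Near $I_1$ we have $\varphi_k=\sqrt2\sin(\mu_kx-\pi/4)+O(e^{-ck})$ in $C^1$. With $\Phi(s)=16s^{-2}\sin^2(s/2)$, it follows that
$$p_k^2A_{kk}=4\mu_k^{-2}\|D_h\varphi_k\|^2=h\Phi(h\mu_k)\big(|I_1|+O(1/k)\big)+O(he^{-ck}).$$
The function $\Phi$ has bounded variation, and $\int_0^\infty\Phi=4\pi$. Hence $\theta_0(A)\to4|I_1|$, while the alternating sum $\theta_1(A)$ tends to zero. Theorem 3.1 gives (1.3).

### 4.2 Positivity

By variation of constants,
$$q(t)=4\int_0^t\mathcal Z(t)\mathcal Z(s)^{-1}\Gamma_0(s)\,ds,$$
where $\mathcal Z>0$ is a stochastic exponential. We may reflect $I$ and replace $T$ by $t$. So the last assertion of Theorem 1.1 follows from the next proposition.

**Proposition 4.1.** *Let $y_0\in\mathcal D_4\setminus\{0\}$ and $(b'(0),b''(0))\ne(0,0)$. Then the event $\Omega_0=\{\gamma_0\equiv0\text{ on }[0,T]\}$ has probability zero.*

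**Remark 4.1.** Without noise, one trace does not determine the solution. Let $\phi$ be smooth and positive in $I$, equal to $x^3$ near $0$ and to $(1-x)^2$ near $1$. For $a=\phi''''/\phi$ and $b=0$, the stationary solution $y=\phi$ has $y_{xx}(0,\cdot)=0$.

We shall recover the second trace from the fluctuations of the first. The principle that a vanishing signal has a vanishing martingale part is familiar from Norris's lemma [18]. Our signal is not known to be a semimartingale, so we use Fourier coefficients, in the spirit of [17].

**Lemma 4.1.** *Let $\phi$ be progressively measurable with $E\int_0^T|\phi|^2dt<\infty$, and let $\Omega_0\in\mathcal F_T$. Then*
$$\lim_{\tau\to\infty}E\Big[1_{\Omega_0}\Big|\int_0^Te^{i\tau t}\phi\,dw\Big|^2\Big]=E\Big[1_{\Omega_0}\int_0^T|\phi|^2dt\Big].$$

*Proof.* By the Itô isometry, we may assume that $\phi$ is bounded. Put $N_t=\int_0^te^{i\tau s}\phi\,dw$, and write $1_{\Omega_0}=P(\Omega_0)+\int_0^T\psi\,dw$. By Itô's formula, the difference of the two expectations is
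$$2\operatorname{Re}\int_0^Te^{i\tau t}E[\bar N_t\phi_t\psi_t]\,dt.$$
Martingale representation and the Riemann–Lebesgue lemma show that $N_t\rightharpoonup0$ in $L^2(\Omega)$ for each $t$. The integrand thus tends to zero, and it is dominated by $C\|\psi_t\|_{L^2(\Omega)}$. $\square$

We also need Zheng's deterministic Carleman estimate [20, Theorem 1.1], reflected to the endpoint $0$; see also [10, Theorem 1.2]. It implies the following statement. There is a continuous function $l<0$ on $Q$ such that, for all large $L$ and with $C$ independent of $L$,
$$L\sum_{m=0}^3\int_Qe^{2Ll}|\partial_x^mu|^2dxdt\le C\int_Qe^{2Ll}|iu_t+u_{xxxx}|^2dxdt\tag{4.2}$$
for every $u\in L^2(0,T;\mathcal D_4)\cap H^1(0,T;H)$ with $u_{xx}(0,\cdot)=u_{xxx}(0,\cdot)=0$.

*Proof of Proposition 4.1.*

**Step 1.** The process $e^{ib(0)w}y$ solves (1.1) with the coefficients $a+i(b(0)b-b(0)^2/2)$ and $b-b(0)$. This substitution preserves (H4) and $\Omega_0$, so we assume $b(0)=0$. Put
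$$c_2=y_{xx}(0,\cdot),\qquad c_3=y_{xxx}(0,\cdot),\qquad\zeta(t)=t(T-t),\qquad R_\tau=(\tau+\Lambda)^{-1}\quad(\tau>0).$$
Integrating $d(\zeta e^{i\tau t}y)$ gives, in $\mathcal D_4$,
$$\int_0^T\zeta e^{i\tau t}y\,dt=R_\tau\Theta(\tau)+\int_0^T\zeta e^{i\tau t}R_\tau(by)\,dw,\qquad\Theta(\tau)=\int_0^Te^{i\tau t}(i\zeta'+\zeta a)y\,dt.\tag{4.3}$$
By Plancherel's theorem, $E\|\Lambda\Theta(\tau)\|^2$ is integrable in $\tau$. We let $\tau\to\infty$ along a sequence for which
$$\tau E\|\Lambda\Theta(\tau)\|^2\to0.\tag{4.4}$$
The next two steps show that $c_2\equiv c_3\equiv0$ almost surely on $\Omega_0$.

**Step 2.** Suppose $b'(0)\ne0$. The functional $\ell(u)=4b'(0)u'''(0)+6b''(0)u''(0)$ is bounded on $\mathcal D_4$. It satisfies
$$\ell(y)=\gamma_0,\qquad\ell(by)=12b'(0)^2c_2.$$
Apply $\tau\ell$ to (4.3). The left side vanishes on $\Omega_0$. The operators $\tau R_\tau$ are contractions on $\mathcal D_4$ and converge strongly to the identity. By (4.4) and the Itô isometry,
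$$1_{\Omega_0}\int_0^T\zeta e^{i\tau t}c_2\,dw\to0\quad\text{in }L^2(\Omega).$$
Lemma 4.1 gives $c_2\equiv0$ on $\Omega_0$. Since $\gamma_0\equiv0$ there, also $c_3\equiv0$.

**Step 3.** Suppose $b'(0)=0$ and $\beta=b''(0)\ne0$. Then $c_2\equiv0$ on $\Omega_0$. Write $\tau=4\rho^4$ and $k_\rho(x)=\rho^{-1}e^{-\rho x}\sin\rho x$. We have $k_\rho''''+\tau k_\rho=0$, $k_\rho(0)=0$ and $k_\rho'(0)=1$. Green's formula yields
$$(R_\tau u)''(0)=\int_Ik_\rho u\,dx+O(e^{-\rho}\|u\|),\qquad\|k_\rho\|\le C\rho^{-3/2}.\tag{4.5}$$
Taylor's formula gives
$$by=\tfrac12c_2x^2b+\tfrac\beta{12}c_3x^5+O(x^{11/2}\|\Lambda y\|).$$
Moreover, $\int_0^\infty x^5k_\rho\,dx=-15\rho^{-7}$. Hence, for a deterministic number $d_\rho$,
$$\rho^7(R_\tau(by))''(0)=d_\rho c_2-\tfrac54\beta c_3+O(\rho^{-1/2}\|\Lambda y\|).\tag{4.6}$$

On $\Omega_0$ we have $\Theta(\tau)''(0)=0$. Since $R_\tau=\tau^{-1}(1-R_\tau\Lambda)$ on $\mathcal D_4$, (4.5) implies
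$$\rho^7|(R_\tau\Theta(\tau))''(0)|\le C\rho^{3/2}\|\Lambda\Theta(\tau)\|\quad\text{on }\Omega_0.$$
By (4.4), the right side tends to zero in $L^2(\Omega)$. By locality of the Itô integral, $\int_0^T\zeta e^{i\tau t}c_2\,dw=0$ almost surely on $\Omega_0$. Applying $u\mapsto\rho^7u''(0)$ to (4.3) and using (4.6), we get
$$1_{\Omega_0}\int_0^T\zeta e^{i\tau t}c_3\,dw\to0\quad\text{in }L^2(\Omega).$$
Lemma 4.1 gives $c_3\equiv0$ on $\Omega_0$.

**Step 4.** We use the rescaling $u=e^{ib(x)w(t)}y$, as in [1]. By Itô's formula,
$$iu_t+e^{ibw}\partial_x^4(e^{-ibw}u)=(a+\tfrac i2b^2)u.$$
Thus almost every path of $u$ lies in $C([0,T];\mathcal D_4)\cap H^1(0,T;H)$ and satisfies
$$|iu_t+u_{xxxx}|\le C(\omega)\sum_{m=0}^3|\partial_x^mu|.$$
On $\Omega_0$ we also have $u_{xx}(0,\cdot)=u_{xxx}(0,\cdot)=0$. Taking $L=L(\omega)$ large in (4.2) gives $u\equiv0$ there. Since $u(0)=y_0\ne0$, we conclude that $P(\Omega_0)=0$. $\square$

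## 5. Proof of Theorem 1.2

### 5.1 The noise spreads high frequencies

In this subsection $b$ is nonconstant, and $\chi\in C_c^\infty(I)$ is real and nonzero. For $u,g\in H$ put
$$V_\eta(u,g)=\int_0^\eta\|\chi U(\eta-s)(bU(s)u+g)\|^2ds.$$

**Lemma 5.1.** *There is $c_0=c_0(b,\chi)>0$ with the following property. For all $\eta,\delta,R>0$ there is $\epsilon>0$ such that $V_\eta(u,g)\ge c_0\eta\delta^2$ whenever*
$$\delta\le\|u\|\le R,\qquad\|g\|\le R,\qquad\|\Lambda^{-1}u\|\le\epsilon.$$

*Proof.* Choose $r\ge1$ with $\hat b_r\ne0$, and define $S\varphi_k=\varphi_{k+r}$. Pair $\chi U(\eta-s)(bU(s)u+g)$ with $\chi U(\eta-s)SU(s)u$ in $L^2(0,\eta;H)$. The Cauchy–Schwarz inequality gives
$$\|\chi\|_\infty^2\,\eta\,\|u\|^2\,V_\eta(u,g)\ge|\langle L_1u,u\rangle+\langle L_2g,u\rangle|^2,\tag{5.1}$$
where
$$L_1=\int_0^\eta U(-s)S^*U(s-\eta)\chi^2U(\eta-s)\,b\,U(s)\,ds,\qquad L_2=\int_0^\eta U(-s)S^*U(s-\eta)\chi^2U(\eta-s)\,ds.$$

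By Lemma 2.1, the operators $b$ and $\chi^2$ are the sums of their diagonals, and the sums converge absolutely in operator norm. The $m$th diagonal of $b$ and the $j$th diagonal of $\chi^2$ contribute a weighted shift to $L_1$. Its $k$th weight is a bounded factor times $\int_0^\eta e^{is\omega_k}ds$, where
$$\omega_k=\lambda_k-\lambda_{k+m}+\lambda_{k+m+j}-\lambda_{k+m+j-r}.$$
If $m\ne r$, then $\omega_k=4\pi^4(r-m)k^3+O(k^2)$. If $m=r$, then $\omega_k=12\pi^4rjk^2+O(k)$. So the weights tend to zero and the shift is compact, unless $(m,j)=(r,0)$. That last term is diagonal, and its weights tend to $\eta\hat b_r\|\chi\|^2$. Hence $L_1-\eta\hat b_r\|\chi\|^2\,\mathrm{Id}$ is compact.

For $L_2$ the frequencies are $-\lambda_k+\lambda_{k+j}-\lambda_{k+j-r}\to-\infty$, so $L_2$ is compact.

Therefore, as $\|\Lambda^{-1}u\|\to0$ with $\|u\|,\|g\|\le R$, we have uniformly
$$\langle L_1u,u\rangle+\langle L_2g,u\rangle=\eta\hat b_r\|\chi\|^2\|u\|^2+o(1).$$
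By (5.1), we may take $c_0=\frac12|\hat b_r|^2\|\chi\|^4\|\chi\|_\infty^{-2}$. $\square$

**Remark 5.1.** The order of the dispersion matters here. For $\lambda_k=\pi^2k^2$, the frequencies with $m=r$ would remain bounded.

**Proposition 5.1.** *Let $\xi_n$ solve (2.2) with sources $F_n,G_n$ and with $\|\xi_n(0)\|=1$. Assume:*

*(a) $\sup_{n,t}E(\|F_n(t)\|^2+\|G_n(t)\|^2)<\infty$, and $E\|\Lambda^{-1}\xi_n(t)\|^2\to0$ for each $t$;*

*(b) $E\int_0^T(|\langle F_n,\xi_n\rangle|^2+|\langle G_n,\xi_n\rangle|^2)\,dt\to0$;*

*(c) $\vartheta(\eta):=\limsup_n\sup_{T-\eta\le t\le T}E\|G_n(t)-G_n(T-\eta)\|^2\to0$ as $\eta\to0$.*

*Then*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}P(\|\chi\xi_n(T)\|\le\epsilon)=0.$$

*Proof.* **Step 1.** We first bound the full norm from below. Let $N=\|\xi_n\|^2$ and $0<\delta\le1/2$. By Itô's formula, the drift of $\log(N+\delta^2)$ is
$$\frac{2\operatorname{Im}\langle a\xi_n+F_n,\xi_n\rangle+\|b\xi_n+G_n\|^2}{N+\delta^2}-\frac{2(\operatorname{Im}\langle b\xi_n+G_n,\xi_n\rangle)^2}{(N+\delta^2)^2}.$$
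This is at least $-C-C_\delta(|\langle F_n,\xi_n\rangle|+|\langle G_n,\xi_n\rangle|^2)$. By (b),
$$\liminf_nE\log(N(t)+\delta^2)\ge-C.$$
Now $\log(N+\delta^2)\le N$ always, and $\log(N+\delta^2)\le\log\delta$ when $N\le\delta^2$. Since $EN(t)\le C$ by (a),
$$\limsup_nP(\|\xi_n(t)\|\le\delta)\le\frac C{\log(1/\delta)},\tag{5.2}$$
with $C$ independent of $t$ and $\delta$.

**Step 2.** We approximate the last part of the evolution by one Gaussian step, as in [9]. Let $t_0=T-\eta$, $u=\xi_n(t_0)$, $g=G_n(t_0)$, and
$$X=U(\eta)u-i\int_{t_0}^TU(T-s)\big(bU(s-t_0)u+g\big)\,dw(s).$$
Since $E\|\xi_n(s)-U(s-t_0)u\|^2\le C(s-t_0)$, we have
$$\limsup_nE\|\xi_n(T)-X\|^2\le C\eta\,(\eta+\vartheta(\eta)).\tag{5.3}$$

Given $\mathcal F_{t_0}$, the vector $\chi X$ is Gaussian in $H$, regarded as a real Hilbert space. The eigenvalues $v_j$ of its covariance have sum $V=V_\eta(u,g)$. Whatever its mean,
$$P(\|\chi X\|\le r\mid\mathcal F_{t_0})\le e\,E\big[e^{-\|\chi X\|^2/r^2}\mid\mathcal F_{t_0}\big]\le e\prod_j(1+2v_j/r^2)^{-1/2}\le\frac{2r}{\sqrt V}.\tag{5.4}$$
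By (a), $\max(\|u\|,\|g\|)>R$ has probability at most $C/R^2$, and $\Lambda^{-1}u\to0$ in probability. Since $R$ is arbitrary, Lemma 5.1 and (5.2) give
$$\limsup_nP(V<c_0\eta\delta^2)\le C/\log(1/\delta).$$
Take $r=2\delta^2\sqrt\eta$ in (5.4), and use (5.3) with Chebyshev's inequality. We obtain
$$\limsup_nP\big(\|\chi\xi_n(T)\|\le\delta^2\sqrt\eta\big)\le\frac C{\log(1/\delta)}+C\delta+C\delta^{-4}(\eta+\vartheta(\eta)).$$
Choose first $\delta$ and then $\eta$ small. $\square$

### 5.2 Proof of i)

We may take $t=T$. A countable family of cutoffs suffices. So we fix a real nonzero $\chi\in C_c^\infty(I)$ and show that
$$\Omega_0=\{\chi y(T)\in H^{9/2}(I)\}$$
has probability zero.

If $y_0\in\mathcal D_4$, then Lemma 2.2 with $f=\chi$ and (2.6) give
$$\chi M_h\Lambda y(T)\to0\quad\text{almost surely on }\Omega_0.\tag{5.5}$$
We distinguish three cases.

**Case 1:** $y_0\in\mathcal D_4$ and $\liminf_{h\to0}\|M_h\Lambda y_0\|=0$.

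By Lemma 2.1, $\theta_0(\chi^2)\to\frac4\pi\|\chi\|^2$ and $\theta_1(\chi^2)\to0$. Along a suitable sequence, Theorem 3.1 gives
$$\|\chi M_h\Lambda y(T)\|^2\to\pi^{-1}\|\chi\|^2q(T)\quad\text{in }L^2(\Omega).$$
Proposition 4.1 applies to all nonzero data in $\mathcal D_4$, so $q(T)>0$ almost surely. By (5.5), $P(\Omega_0)=0$.

**Case 2:** $y_0\in\mathcal D_4$ and $\liminf_{h\to0}\|M_h\Lambda y_0\|>0$.

Take $h=1/n$ and $\xi_n=M_h\Lambda y/\|M_h\Lambda y_0\|$. The sources are those of (2.7), multiplied by bounded constants. By (2.8), all moments of $\sup_t\|\xi_n\|$ are bounded.

Condition (a) holds because $\|\Lambda^{-1}\xi_n\|\le Ch^{1/2}Y$. Condition (c) follows from the continuity of the $\gamma_j$. Duhamel's formula, the Itô isometry, Fubini's theorem and (2.5) give
$$E\int_0^T|\langle\xi_n,e_j\rangle|^2dt\le Ch.$$
Together with (2.7), the moment bounds and the Cauchy–Schwarz inequality, this proves (b). Proposition 5.1 and (5.5) give $P(\Omega_0)=0$.

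**Case 3:** $y_0\notin\mathcal D_4$.

Put $J_n=(1+\Lambda/n)^{-1}$, $W_n=\Lambda J_n$ and $N_n=\|W_ny_0\|$. Then $N_n\to\infty$. For $f\in W^{5,\infty}$ we have $[W_n,f]=J_nK_fJ_n$, so
$$\|[W_n,f]u\|\le C\|J_nu\|_{H^3}\le C\|W_nu\|^{3/4}\|u\|^{1/4}.\tag{5.6}$$
Hence $\xi_n=W_ny/N_n$ solves (2.2) with
$$\|F_n\|+\|G_n\|\le C\|\xi_n\|^{3/4}(\|y\|/N_n)^{1/4}.$$
Gronwall's inequality bounds all moments of $\sup_t\|\xi_n\|$. It follows that $F_n,G_n\to0$ in every $L^p(\Omega;H)$ with $p<\infty$, uniformly in $t$. Also $\|\Lambda^{-1}\xi_n\|\le\|y\|/N_n$. Thus (a), (b) and (c) hold.

On $\Omega_0$ we have $\chi y(T)\in\mathcal D_4$. By (5.6),
$$\chi\xi_n(T)=N_n^{-1}\big(W_n(\chi y(T))-[W_n,\chi]y(T)\big)\to0$$
in probability on $\Omega_0$. Proposition 5.1 gives $P(\Omega_0)=0$. $\square$

### 5.3 Proof of ii)

Here $\gamma_0=\gamma_1=0$ and $\|\xi_h(0)\|\le h^{1/2}\|y_0\|_{\mathcal D_5}$. By (2.5) and duality,
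$$\Big\|\int_0^t\alpha_j(s)U(t-s)e_j\,ds\Big\|\le Ch^{1/2}Y.$$
Then (2.7) and Gronwall's inequality give $E\|\xi_h(t)\|^2\le Ch\log^2(1/h)$. By (4.1) and dyadic summation, $E\|y(t)\|_{\mathcal D_s}^2<\infty$ for every $s<5$. $\square$

## 6. Proof of Theorem 1.3 and Corollary 1.1

### 6.1 Proof of Theorem 1.3

We use a compactness–uniqueness argument in the manner of [2]. Fix a nonzero $\chi\in C_c^\infty(I_0)$ with $0\le\chi\le1$. If (1.4) fails, there are solutions $y^n$ with $\|y_0^n\|=1$ and
$$P(\|\chi y^n(T)\|\le1/n)\ge p.\tag{6.1}$$
After passing to a subsequence, $y_0^n\rightharpoonup y_0$ in $H$ and $d_n=\|y_0^n-y_0\|\to d$. Let $y$ be the solution with datum $y_0$.

Suppose $d=0$. Then $\|y_0\|=1$ and $y^n(T)\to y(T)$ in $L^2(\Omega;H)$. By (6.1), $P(\chi y(T)=0)\ge p$. This contradicts Theorem 1.2 i).

Suppose $d>0$. Then $\xi_n=(y^n-y)/d_n$ solves (2.2) without sources. Since $\Lambda^{-1}$ is compact, (2.1) with $s=-4$ gives $E\|\Lambda^{-1}\xi_n(t)\|^2\to0$. So Proposition 5.1 applies. Approximating $\chi^2y(T)$ by elements of $L^2(\Omega;\mathcal D_4)$, we also get $E|\langle\xi_n(T),\chi^2y(T)\rangle|\to0$. Finally,
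$$\|\chi y^n(T)\|^2\ge d_n^2\|\chi\xi_n(T)\|^2-2d_n|\langle\xi_n(T),\chi^2y(T)\rangle|.$$
Hence (6.1) implies $\limsup_nP(\|\chi\xi_n(T)\|\le\epsilon)\ge p$ for every $\epsilon>0$. This contradicts Proposition 5.1 and proves (1.4).

Taking $p=P(\Omega_0)/2$ in (1.4) gives (1.5) with $C=1/(pc^2)$. $\square$

### 6.2 Proof of Corollary 1.1

By [10, Proposition 2.2], for $s=0,4$ system (1.6) has a unique $\mathcal D_s$-valued solution $(z,Z)$, which depends continuously on $z_T\in L^2(\Omega,\mathcal F_T,P;\mathcal D_s)$. Itô's formula for data in $\mathcal D_4$, followed by density, gives
$$E\langle y(T),z_T\rangle=\langle y_0,z(0)\rangle.$$
Thus the map $z_T\mapsto z(0)$, restricted to terminal data supported in $I_0\times\Omega_0$, is the adjoint of
$$\mathcal O:\ y_0\mapsto1_{I_0\times\Omega_0}\,y(T).$$
By (1.5), $\mathcal O^*\mathcal O$ is boundedly invertible on $H$. The terminal state $z_T=\mathcal O(\mathcal O^*\mathcal O)^{-1}z_0$ has the required properties. $\square$

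## References

[1] V. Barbu, M. Röckner, D. Zhang, Stochastic nonlinear Schrödinger equations with linear multiplicative noise: rescaling approach, *J. Nonlinear Sci.* 24 (2014).

[2] C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* 30 (1992).

[3] M. V. Berry, Quantum fractals in boxes, *J. Phys. A* 29 (1996).

[4] V. Chousionis, M. B. Erdoğan, N. Tzirakis, Fractal solutions of linear and nonlinear dispersive partial differential equations, arXiv:1406.3283.

[5] G. Da Prato, J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, 2nd ed., Cambridge University Press, 2014.

[6] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* 41 (1936).

[7] K. Du, Schauder estimates and classical solutions of the Dirichlet problem for stochastic parabolic equations, arXiv:2604.17973.

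[8] F. Flandoli, Dirichlet boundary value problem for stochastic parabolic equations: compatibility relations and regularity of solutions, *Stochastics Stochastics Rep.* 29 (1990).

[9] N. Fournier, J. Printems, Absolute continuity for some one-dimensional processes, *Bernoulli* 16 (2010).

[10] P. Gao, Carleman estimates for forward and backward stochastic fourth order Schrödinger equations and their applications, arXiv:1703.03629.

[11] M. Gerencsér, Boundary regularity of stochastic PDEs, arXiv:1705.05364.

[12] N. V. Krylov, A $W_2^n$-theory of the Dirichlet problem for SPDEs in general smooth domains, *Probab. Theory Related Fields* 98 (1994).

[13] Z. Liao, Q. Lü, Unique continuation property for stochastic wave equations, arXiv:2601.21854.

[14] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.

[15] Q. Lü, Observability estimate for stochastic Schrödinger equations and its applications, *SIAM J. Control Optim.* 51 (2013).

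[16] Q. Lü, Z. Yin, Unique continuation for stochastic heat equations, *ESAIM Control Optim. Calc. Var.* 21 (2015).

[17] P. Malliavin, M. E. Mancino, Fourier series method for measurement of multivariate volatilities, *Finance Stoch.* 6 (2002).

[18] J. Norris, Simplified Malliavin calculus, *Séminaire de Probabilités XX*, Springer, 1986.

[19] G. Wang, M. Wang, Y. Zhang, Observability and unique continuation inequalities for the Schrödinger equation, *J. Eur. Math. Soc.* 21 (2019).

[20] C. Zheng, Inverse problems for the fourth order Schrödinger equation on a finite domain, *Math. Control Relat. Fields* 5 (2015); arXiv:1312.4901.

[21] C. Zheng, Z. Zhou, Exact controllability for the fourth order Schrödinger equation, *Chin. Ann. Math. Ser. B* 33 (2012).
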